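\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{alemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\err}{\tilde\theta}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Consistency of Recursive Least Squares with\\ Residual-Driven Forgetting in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive least squares is studied with a forgetting factor that is a fixed function of the current residual. Under persistent excitation and Gaussian noise, consistency is shown to depend on the mean logarithm of the factor, viewed as a function of the prediction bias. Suppose that this function vanishes to order $d$ at the origin and is positive elsewhere, including at infinity. For a class containing the piecewise-constant and the saturated nondecreasing rules, the estimate of $n$ parameters is then consistent if and only if $n\le d$. For $n<d$ the error after $k$ steps is of order $k^{-1/(2d)}$, and this exponent is exact. For scalar measurements, it follows that nonconstant consistent rules exist in every dimension, and that the least number of times such a rule must cross the value one is $\lceil n/2\rceil$. Explicit threshold rules illustrate the results.
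\end{abstract}

\section{Introduction}

Forgetting allows recursive least squares (RLS) to follow changing parameters, at the price of greater sensitivity to noise. A common compromise is to let the residual decide how much to forget. For example, \cite{fortescue} adjusts the factor to hold a weighted sum of squared residuals constant, \cite{park} computes it from the current squared residual, and \cite{mohseni} uses an F-test on recent residuals.

Bruce, Goel, and Bernstein \cite{bgb} place such methods in one framework, variable-rate forgetting (VRF), in which any number $\beta_k>0$ may be used at step $k$. They give a sufficient condition and a necessary condition for consistency. Their analysis uses the Gaussian distribution of the estimate and concerns sequences $\beta_k\ge1$ that are fixed in advance. The rules in their example, however, are functions of the residual. The later theory of Lai and Bernstein \cite{lai} gives stability without noise and ultimate boundedness with bounded noise. For VRF it also requires $\beta_k\ge1$.

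This paper asks which fixed functions of the residual make VRF consistent. Such a rule has no clock, and it goes on reacting to noise however accurate the estimate is. One might therefore expect $\beta_k\equiv1$ to be the only answer. There are others, and they depend on the number $n$ of parameters.

The closest earlier result that we know is due to Plakhov and Cruz \cite{plakhov}, for scalar stochastic approximation with a multiplicatively updated gain. They prove convergence, possibly to a wrong point, when the logarithm of the gain has negative drift at the solution, and divergence when the drift is positive. They leave the case of zero drift open. Parts $i$) and $ii$) of Theorem \ref{th:conv} are analogues for VRF, and our main results concern zero drift. In that case the information matrix obeys a state-dependent version of the critical affine recursion studied in \cite{bbe}. The idea of comparing dimension with the order of vanishing of an escape rate appears in the theory of subrecoil laser cooling \cite{bardou}. Our excursion estimates use the Lyapunov method for random walks described in \cite{mpw}.

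The first contribution is Theorem \ref{th:suff}, which proves consistency, with a rate, when the drift is positive away from zero and vanishes there to an order $d\ge n$. It holds for every bounded persistent deterministic regressor, with no stationarity. The second is Theorem \ref{th:nec}, which shows that the condition $d\ge n$ and the exponent of the rate are sharp. The third is the resulting description of consistent rules. Nondecreasing rules can identify at most two parameters (Corollary \ref{cor:mono}). For scalar measurements, each additional threshold allows exactly two more (Corollary \ref{cor:scalar}). Section \ref{sec:ex} gives explicit rules and treats the two rules of \cite{bgb}.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $a\wedge b=\min(a,b)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the rule, the noise covariance, $P_0$, the dimensions, the persistency bounds, and quantities already fixed, but not on time or on the current state. We write $a\asymp b$ for $cb\le a\le Cb$, and $\E[X;A]$ for $\E[X\mathbf 1_A]$.

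\section{Problem Formulation}

Let $\theta\in\R^n$, and let $(\phi_k)_{k\ge0}\subset\R^{p\times n}$ be deterministic. Assume that there are $L\ge1$ and $0<\alpha\le\bar\alpha<\infty$ such that, for all $k\ge0$,
\begin{equation}\label{pe}
\alpha I_n\le\sum_{i=k}^{k+L-1}\phi_i\T\phi_i\le\bar\alpha I_n .
\end{equation}
The measurements are $y_k=\phi_k\theta+\nu_k$, where the $\nu_k$ are independent copies of $\nu\sim\mathcal N(0,V)$ and $V$ is positive definite. Let $\varphi$ be the density of $\nu$. Let $P_0$ be positive definite, and let $\theta_0$ be independent of the noise. With $e_k=y_k-\phi_k\theta_k$, the VRF equations \cite[Theorem 1 and Lemma 1]{bgb} are
\begin{equation}\label{vrf}
P_{k+1}^{-1}=\beta_k^{-1}P_k^{-1}+\phi_k\T\phi_k,\qquad
\theta_{k+1}=\theta_k+P_{k+1}\phi_k\T e_k .
\end{equation}
Thus $\beta_k>1$ discounts past data, and $\beta_k<1$ reinforces it.

\begin{definition}
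A {\rm rule} is a Borel function $f\colon[0,\infty)\to(0,\infty)$ such that $\log f$ is bounded and $f$ is constant on $[\gamma,\infty)$ for some $\gamma>0$. It is {\rm trivial} if $f=1$ almost everywhere. It is {\rm regular} if $f'$ exists and is nonnegative almost everywhere. {\rm Residual-driven forgetting (RDF)} is \eqref{vrf} with $\beta_k=f(\|e_k\|)$.
\end{definition}

Nondecreasing rules are regular. So are all piecewise-constant rules, monotone or not.

Write $\err_k=\theta_k-\theta$. As in \cite{bgb}, the estimate is {\it consistent} if $\err_k\to0$ in probability. Conditioning on $\{\|\theta_0\|\le R\}$ reduces each theorem below to the case of bounded $\theta_0$, which we assume in the proofs.

\begin{definition}
The {\rm drift} of a rule $f$ is
\[
\mu(v)=\E\log f(\|\nu+v\|),\qquad v\in\R^p .
\]
The rule has {\rm local order} $d\ge2$ if $\mu(v)\asymp\|v\|^d$ near $0$. It is {\rm balanced with order} $d$ if $\mu(v)\asymp(1\wedge\|v\|)^d$ on $\R^p$.
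\end{definition}

The drift is even, bounded, Lipschitz, and smooth. Given the past, $e_k\sim\mathcal N(-\phi_k\err_k,V)$, so the conditional mean of $\log\beta_k$ is $\mu(\phi_k\err_k)$. A balanced rule therefore forgets on average exactly when the prediction is biased.

\section{RLS with Residual-Driven Forgetting}

Define $w_k=\operatorname{tr}P_k^{-1}$ and, following \cite{bgb}, $z_k=P_k^{-1}\err_k$. By \eqref{vrf},
\begin{equation}\label{wz}
w_{k+1}=\beta_k^{-1}w_k+\operatorname{tr}\phi_k\T\phi_k,\qquad
z_{k+1}=\beta_k^{-1}z_k+\phi_k\T\nu_k .
\end{equation}

\begin{lemma}\label{lem:basic}
Let each $\beta_k$ be a function of the data up to step $k$, with values in a fixed compact subset of $(0,\infty)$. Then
\[
w_k\ge c,\qquad w_{k+1}\asymp w_k,\qquad cw_kI_n\le P_k^{-1}\le w_kI_n .
\]
If the estimate is consistent, then $w_k\to\infty$ in probability. Furthermore, $w_k\to\infty$ almost surely on the event that $\theta_k$ converges.
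\end{lemma}

\textbf{Proof.} By \eqref{pe}, $P_{k+L}^{-1}$ is a positive multiple of $P_k^{-1}$ plus a matrix between $cI_n$ and $CI_n$. For small $c'$, the convex cone $\{A:A\ge c'(\operatorname{tr}A)I_n\}$ contains all such matrices, as well as $P_0^{-1},\dots,P_{L-1}^{-1}$. Induction and \eqref{wz} give the displayed bounds.

Any $L$ consecutive indices include one with $\|\phi_k\|\ge c$. At that index, $\|\phi_k\T e_k\|\ge c$ with conditional probability at least $1/2$, and then $\|\theta_{k+1}-\theta_k\|\ge c/w_k$. This proves the claim about consistency. The last claim follows from the conditional Borel--Cantelli lemma. \done

The next lemma shows that large residuals can place the estimate anywhere nearby while the covariance takes a prescribed value.

\begin{lemma}\label{lem:smooth}
Fix $a\ge1$. Condition on the past at step $k$, and suppose that $\|z_k\|\le a$. Let $\mathcal S$ be the event that $\|e_i\|>\gamma$ for $k\le i<k+2L$. On $\mathcal S$, the matrix $P_{k+2L}$ is nonrandom. The measure $\PP(\mathcal S,\ \err_{k+2L}\in\cdot)$ has density at least $cw_k^n$ on the ball $\|x\|\le a/w_k$.
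\end{lemma}

\textbf{Proof.} Shift time so that $k=0$. On $\mathcal S$, every $\beta_i$ equals $f(\gamma)$, and
\[
w_0(\theta_{2L}-\theta_0)=\Gamma_1e^{(1)}+\Gamma_2e^{(2)}=\Gamma e .
\]
Here $e^{(1)}$ and $e^{(2)}$ collect the first and last $L$ residuals, and $\Gamma_1,\Gamma_2$ are nonrandom with norm at most $C$.

Each $\Gamma_i$ has a right inverse of norm at most $C$. To see this for $\Gamma_1$, run \eqref{vrf} with $\beta_i=f(\gamma)$ from $\err_0=0$. By \eqref{pe} and \eqref{wz}, the value $z_L=P_L^{-1}x/w_0$ is reached by noise values of norm at most $C\|x\|$. The corresponding residuals have norm at most $C\|x\|$ and satisfy $\Gamma_1e^{(1)}=x$. The same argument applies to $\Gamma_2$.

Hence, for each scalar coordinate of $e$, the kernel of $\Gamma$ contains a vector of norm at most $C$ in which that coordinate equals $1$. Within an affine space $\{\Gamma e=x\}$, each set $\{\|e_i\|\le\gamma+1\}$ thus lies in a slab of width at most $C$. These $2L$ slabs cannot cover a large ball. For bounded $x$, the space therefore contains a point of bounded norm whose unit neighborhood lies in $\mathcal S$. The joint density $\prod_i\varphi(e_i+\phi_i\err_i)$ of the residuals is at least $c$ on this neighborhood. Integrating over the affine space and rescaling by $w_0$ proves the claim. \done

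We now group the steps into windows $W_j=\{jL,\dots,jL+L-1\}$. Let $\E_j$ denote expectation given $\theta_0,\nu_0,\dots,\nu_{jL-1}$, and define
\[
h_j=\log(1+\|z_{jL}\|),\qquad u_j=1+w_{jL}e^{-h_j},
\]
\[
X_j=-\sum_{k\in W_j}\log\beta_k,\qquad D_j=-\E_jX_j,\qquad \chi_j=1+\sum_{k\in W_j}\|\nu_k\| .
\]
The variable $X_j$ is bounded, and $\chi_j$ has moments of all orders. The variable $u_j$ measures accuracy. Indeed, Lemma \ref{lem:basic} and \eqref{wz} give
\begin{equation}\label{acc}
\|\err_k\|\le\frac{C\chi_j}{u_j-1}\quad(k\in W_j),\qquad
\|\err_{jL}\|\asymp\frac1{u_j-1}\quad\text{if }h_j\ge1 .
\end{equation}

When $h_j$ is large, $u_j$ hardly moves and $h_j$ has increment close to $X_j$. Precisely,
\begin{equation}\label{pert}
\max\Big\{e^{|h_{j+1}-h_j-X_j|},\ \frac{u_{j+1}}{u_j},\ \frac{u_j}{u_{j+1}}\Big\}\le1+C\chi_j^4e^{-h_j}.
\end{equation}
To verify this, let $(a,a')$ be either $(e^{h_j+X_j},e^{h_{j+1}})$ or $(u_je^{h_j+X_j},u_{j+1}e^{h_{j+1}})$. Then $a\ge ce^{h_j}$, $a'\ge1$, and $|a'-a|\le C\chi_j$ by \eqref{wz}. Thus $a'/a\le1+C\chi_je^{-h_j}$. Also $a/a'\le C\chi_j$, so $a/a'\le1+C\chi_j/a'\le1+C\chi_j^2e^{-h_j}$. These bounds imply \eqref{pert}.

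For $q$ in a bounded set and $\psi(h)\in\{1,h,h^2,e^{-h/2}\}$, it follows that
\begin{equation}\label{step}
\E_j[u_{j+1}^q\psi(h_{j+1})]=u_j^q\big(\E_j\psi(h_j+X_j)+O(e^{-3h_j/4})\big).
\end{equation}
Define $\Phi_{q,j}=u_j^q(2-e^{-h_j/2})$, which lies between $u_j^q$ and $2u_j^q$.

\begin{lemma}\label{lem:drift}
Let $f$ have local order $d$. There are $h_*,u_*\ge1$ such that, if $h_j>h_*$, $u_j\ge u_*$, and $|q|\le3d$, then $D_j\asymp u_j^{-d}$, $\E_jX_j^2\ge c$, and
\begin{align}
\E_j\Phi_{q,j+1}&\le\Phi_{q,j}-cu_j^qe^{-h_j/2},\label{L1}\\
\E_j[u_{j+1}^qh_{j+1}]&\le u_j^qh_j-cu_j^{q-d}+Cu_j^qe^{-h_j/2}.\label{L2}
\end{align}
If $f$ is balanced, then one may take $u_*=1$.
\end{lemma}

\textbf{Proof.} Let $x=\err_{jL}$ and $Y=\sum_{k\in W_j}\|\phi_k\err_k\|$. By \eqref{acc}, $Y\le C\chi_j\|x\|$. By \eqref{vrf}, $\|\err_k-x\|\le C(\chi_j+Y)/w_{jL}$ for $k\in W_j$. Hence
\[
c\|x\|\le\sum_{k\in W_j}\|\phi_kx\|\le CY+C\chi_je^{-h_j}\|x\| .
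\]
For large $h_*$, we thus have $Y\ge c\|x\|$ with conditional probability at least $1/2$.

Now $D_j=\sum_{k\in W_j}\E_j\mu(\phi_k\err_k)$. For a balanced rule, $D_j\asymp\E_j(1\wedge Y)^d\asymp(1\wedge\|x\|)^d\asymp u_j^{-d}$. For a rule of local order $d$, we have $c\|v\|^d-C\|v\|^{d+1}\le\mu(v)\le C\|v\|^d$ on $\R^p$. This gives the same conclusion when $u_*$ is large, in which case also $\|x\|\le1$.

There is a bounded set of residuals, of positive measure, on which $\log f$ has one sign and is bounded away from zero. If $\|x\|\le1$, all residuals of the window lie in this set with probability at least $c$, so $\E_jX_j^2\ge c$. If $\|x\|>1$ and $f$ is balanced, then $\E_jX_j^2\ge D_j^2\ge c$.

Since $X_j$ is bounded, $\E_je^{-X_j/2}\ge1+D_j/2+c\E_jX_j^2\ge1+c$. After enlarging $h_*$, both \eqref{L1} and \eqref{L2} follow from \eqref{step}. \done

An index $j$ is {\it active} if $h_j\le h_*$.

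\section{Convergence of RDF}

\begin{theorem}\label{th:conv}
Let $f$ be a rule. Then the following statements hold.
\begin{enumerate}
\item[$i$)] If $\mu(0)>0$, then RDF is not consistent. Neither is VRF with any uniformly bounded causal choice $\beta_k\ge f(\|e_k\|)$.
\item[$ii$)] Let $B$ be a closed ball of positive radius with $0\notin B$. Suppose that $\sum_{k\in W_j}\mu(\phi_kx)\le-c$ for all $x\in B$ and $j\ge0$. Then, with positive probability, $\err_{jL}\in B$ for all large $j$, and so RDF is not consistent. Such a ball exists if $\mu(v)<0$ for all small $v\ne0$.
\item[$iii$)] If $f$ is nontrivial and $\mu\ge0$ near $0$, then $\PP(\theta_k\to\theta)=0$.
\end{enumerate}
\end{theorem}

\textbf{Proof.} For $i$), \eqref{wz} gives
\[
\E\log w_{k+1}-\E\log w_k\le-\E\mu(\phi_k\err_k)+C\E w_k^{-1}.
\]
If the estimate is consistent, the right-hand side tends to $-\mu(0)$ by Lemma \ref{lem:basic}. This contradicts $w_k\ge c$.

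For $ii$), note that $\err_{jL}\in B$ implies $\|\theta_k-\theta_{jL}\|\le C\chi_j/w_{jL}$ for $jL\le k\le(j+1)L$. If also $w_{jL}\ge M$, with $M$ large, then $\E_jX_j\ge c$. For a small $s\in(0,1)$, it follows that $\E_jw_{(j+1)L}^{-s}\le(1-c)w_{jL}^{-s}$.

Let $B'$ be the ball concentric with $B$ and of half its radius. Start at an index where $\err\in B'$ and $w\ge M'>M$. Let $\sigma$ be the first later index where $\err\notin B$ or $w<M$. Summing from the starting index gives
\[
\E\sum_{j\le\sigma}w_{jL}^{-s}+\E\sum_{j<\sigma}\|\theta_{(j+1)L}-\theta_{jL}\|^s\le C(M')^{-s}.
\]
For large $M'$, Markov's inequality gives $\sigma=\infty$ with probability at least $1/2$.

Such a starting state is reached with positive probability. By Lemma \ref{lem:smooth} with arbitrary $a$, the error $\err_{2L}$ has an everywhere positive density on $\mathcal S$. Since $\mu$ takes a negative value, $f\le1-c$ on a set of positive measure. A long enough run of residuals with norms in this set makes $w\ge M'$, and it translates $\err_{2L}$ by a vector depending only on those residuals. The residuals have a positive joint density, so Fubini's theorem proves the claim. The last assertion of $ii$) follows from \eqref{pe} by taking $B$ close to $0$.

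For $iii$), let $\|\err_k\|\le\delta$, with $\delta$ small. Given the past, $\log\beta_k$ has nonnegative mean and second moment at least $c$. Hence $\beta_k^{1/2}$ has mean at least $1+c$. The conditional mean increment of $\log w_k-w_k^{-1/2}$ is then at most $C/w_k-cw_k^{-1/2}$, which is negative for $w_k\ge M$.

Start this process at any deterministic time, and stop it when $\|\err_k\|>\delta$ or $w_k<M$. The result is a supermartingale bounded below, which cannot tend to infinity. By Lemma \ref{lem:basic}, one of these countably many processes tends to infinity almost surely on $\{\theta_k\to\theta\}$. That event therefore has probability zero. \done

\section{Consistency of RDF}

The following heuristic explains the results of this section. When the error has size $\delta$, the sequence $h_j$ is nearly a random walk with drift $-\delta^d$. The estimate then stays frozen for a mean time of order $\delta^{-d}$. The chance of freezing within distance $\delta$ of $\theta$ is of order $\delta^n$. Small errors should therefore occupy almost all of the time exactly when the sum of $\delta^{n-d}$ over dyadic $\delta<1$ diverges.

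\begin{theorem}\label{th:suff}
Let $f$ be balanced with order $d\ge n$. Then RDF is consistent. If $d>n$, then $k^{1/(2d)}\err_k$ is bounded in probability. If $d=n$, then
\[
\lim_{\delta\downarrow0}\limsup_{k\to\infty}\PP(\|\err_k\|>k^{-\delta})=0 .
\]
\end{theorem}

Three lemmas prepare the proof. In each, $f$ is balanced with order $d$. We condition on the past at an arbitrary window and relabel that window $0$. Let $\tau$ be the first active index $i\ge1$, and define
\[
\kappa_i(s)=1\wedge(u_i^d/\sqrt s).
\]

\begin{lemma}\label{lem:exc}
Let $H=1+h_0$ and $|q|\le3d$. For every bounded stopping time $\sigma\le\tau$ and every integer $s\ge1$,
\begin{align}
\E u_\sigma^q+\E\sum_{i<\sigma}u_i^qe^{-h_i/2}&\le Cu_0^q,\label{E1}\\
\E[u_\sigma^qh_\sigma]+\E\sum_{i<\sigma}u_i^{q-d}&\le Cu_0^qH,\label{E2}\\
\E\tau\le Cu_0^dH,\qquad \E\tau^2&\le Cu_0^{3d}H^2,\label{E3}\\
\E\sum_{i<\tau\wedge s}u_i^q&\le Cu_0^qH\sqrt s.\label{E4}
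\end{align}
Furthermore, there is $K_0>h_*$ such that $h_0\ge K_0$ and $u_0^{2d}\ge K_0s$ imply
\begin{equation}\label{E5}
\PP(\tau>s)\ge c\,(1\wedge h_0/\sqrt s).
\end{equation}
\end{lemma}

\textbf{Proof.} Summing \eqref{L1} gives \eqref{E1}, and then summing \eqref{L2} gives \eqref{E2}. If $0$ is active, its step contributes at most $Cu_0^q$ by \eqref{step}. Taking $q=d$ in \eqref{E2} bounds $\E\tau$.

By \eqref{step} and Lemma \ref{lem:drift},
\[
\E_i[u_{i+1}^{2d}h_{i+1}^2]\le u_i^{2d}h_i^2-cu_i^d(1+h_i)+Cu_i^{2d}.
\]
Sum this inequality and use \eqref{E2} with $q=3d$. Together with the bound on $\E\tau$, restarted at each $i$, this gives
\[
\E\tau^2\le2\E\sum_{i<\tau}(\tau-i)\le C\E\sum_{i<\tau}u_i^d(1+h_i)\le Cu_0^{3d}H^2 .
\]

Next, let $\psi(h)=1-e^{-h/\sqrt s}$. At an inactive index, $\E_ie^{-X_i/\sqrt s}\ge1+c/s$. Since $\psi(0)=0$ and $\psi$ has Lipschitz constant $C/\sqrt s$ on the relevant half-line, \eqref{pert} yields
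\[
\E_i[u_{i+1}^q\psi(h_{i+1})]\le u_i^q\Big[\psi(h_i)-\frac cs(1-\psi(h_i))+\frac C{\sqrt s}e^{-h_i/2}\Big].
\]
With a larger $C$, this also holds at an active index. By \eqref{E1}, each of the quantities
\[
\E[u_i^q\psi(h_i);\tau>i]\quad(i<s),\qquad \frac1s\,\E\sum_{i<\tau\wedge s}u_i^q(1-\psi(h_i))
\]
is at most $Cu_0^qH/\sqrt s$. This proves \eqref{E4}.

Finally, $\E_ih_{i+1}\ge h_i-Cu_i^{-d}-Ce^{-h_i/2}$ and $\E_ih_{i+1}^2\le h_i^2+C$. For large $K_0$, \eqref{E1} and \eqref{E4} give
\[
\E[h_s;\tau>s]\ge h_0-h_*-C-CHK_0^{-1/2}\ge h_0/2,\qquad
\E h_{\tau\wedge s}^2\le h_0^2+CH\sqrt s .
\]
The Cauchy--Schwarz inequality gives \eqref{E5}. \done

Because the regressors need not be stationary, we must exclude the possibility that long excursions tend to end at one particular time.

\begin{lemma}\label{lem:land}
There is a function $\omega$, with $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$, for which the following holds. If $0$ is active, $\varepsilon$ is small, and $s\ge1/\varepsilon$ is an integer, then the event
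\[
\mathcal B(s,\varepsilon)=\{(1-\varepsilon)s\le\tau\le s\}\cup\{\tau>s,\ u_s^{2d}\le\varepsilon s\}
\]
has probability at most $\omega(\varepsilon)s^{-1/2}\kappa_0(s)^2$.
\end{lemma}

\textbf{Proof.} We first show that, for $s\ge2$ and $\delta\in(0,1)$,
\begin{equation}\label{drop}
\PP(\tau>s,\ u_s^{2d}\le\delta s)\le C\delta^{1/4}s^{-1/2}.
\end{equation}
Condition at $a=\lfloor s/2\rfloor$ on the event $\tau>a$. If $u_a^{2d}\le\sqrt\delta\,s$, then \eqref{E3} bounds the conditional probability by $C\delta^{1/4}s^{-1/2}(1+h_a)$, and $\E[1+h_a;\tau>a]\le C$ by \eqref{E2}. Otherwise, \eqref{E1} with $q=-2d$ bounds it by $C\sqrt\delta$, and $\PP(\tau>a)\le Cs^{-1/2}$ by \eqref{E4}. This proves \eqref{drop}.

Next, let $\omega_1(\delta)$ be the supremum of $\PP((1-\delta)r\le\tau\le r)$ over integers $r\ge1/\delta$ and all inactive starts with $u_0^{2d}\ge r/\delta$. We claim that $\omega_1(\delta)\to0$. Take any sequence of such data with $\delta\to0$. By \eqref{E1} with $q=-1$, $\min_{i\le\tau}u_i\to\infty$ in probability. By \eqref{acc}, the residuals of window $i$ converge in total variation to independent copies of $\nu$ as $u_i\to\infty$, uniformly in the state. The conditional variances of the $X_i$, $i<\tau$, therefore converge uniformly in probability to $\sigma^2=L\operatorname{var}\log f(\|\nu\|)>0$. Moreover, \eqref{pert} and \eqref{E1} give
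\[
\E\sum_{i<\tau\wedge r}\big(D_i+|h_{i+1}-h_i-X_i|\big)\le Cru_0^{-d}+C=o(\sqrt r).
\]

Continue $h_i$ after $\tau$ with independent symmetric increments $\pm\sigma$. By Lemma \ref{A:clt}, the process $r^{-1/2}(h_{\lfloor rt\rfloor}-h_0)$ converges to Brownian motion with variance $\sigma^2$. On the event in question, the nonrandom level $(h_*-h_0)/\sqrt r$ lies between its minima over $[0,1]$ and $[0,1-2\delta]$. The difference of these minima tends to zero in probability, and their common limit law has no atoms. This proves the claim.

Now take $r=\lceil\sqrt\varepsilon\,s\rceil$, and apply \eqref{drop} at time $s-r$ with $\delta=\varepsilon^{1/4}$. Outside that exceptional event, $\tau>s-r$ implies $u_{s-r}^{2d}\ge c\varepsilon^{-1/4}r$. Using \eqref{E4}, and also \eqref{drop} at time $s$, we obtain
\[
\PP(\mathcal B(s,\varepsilon))\le C\big(\varepsilon^{1/16}+\omega_1(C\varepsilon^{1/4})\big)s^{-1/2}.
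\]
By \eqref{E3} and \eqref{E4}, we also have $\PP(\mathcal B(s,\varepsilon))\le\PP(\tau\ge s/2)\le Cs^{-1/2}\kappa_0(s)^3$. The geometric mean of these bounds, with weights $1/3$ and $2/3$, proves the lemma. \done

The dimension enters in the next lemma. The {\it class} of an index $i$ at scale $t$ is $\lfloor\log_2(1/\kappa_i(t))\rfloor$. It lies between $0$ and $\frac12\log_2t$.

\begin{lemma}\label{lem:escape}
There are constants $t_0$ and $C_1$ with the following property. Let $0$ be active, and let $t\ge t_0$ be an integer. With probability at least $ct^{-1/2}\kappa_0(t)^{n/d}$, no index in $[t/2,2t]$ is active, and no active index in $(C_1,2t]$ has the same class as $0$ at scale $t$.
\end{lemma}

\textbf{Proof.} Write $w=w_0\asymp u_0$. Let $R=R_0\kappa_0(t)^{-1/d}$, where the large constant $R_0$ is chosen last, and let $T=L\lfloor\sqrt R/L\rfloor$. Since $d\ge2$, we have $T\le\sqrt{R_0}\,t^{1/8}$.

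First require the event $\mathcal S$ of Lemma \ref{lem:smooth}. In what follows, the step index $k$ is counted from the end of these $2L$ steps. For $k\le T$, both
\[
S_k=-\sum_{i<k}\log f(\|e_i\|)\qquad\text{and}\qquad\Delta_k=\theta_T-\theta_k
\]
are functions of $e=(e_0,\dots,e_{T-1})$ alone. For a constant $b>\max(1,\gamma)$, define
\[
G=\{e:\ S_k\ge k^{1/4}-b\ \text{ for }k\le T,\quad\|e_k\|\le b+k\ \text{ for }k<T\}.
\]
We claim that, for a suitable $b$ and all large $T$,
\begin{equation}\label{walk}
\int_GS_T\prod_{k<T}\varphi(e_k)\,de\ge\tfrac12 .
\end{equation}

Under this product density, $S_k$ is a centered nondegenerate random walk with bounded increments. Let $\sigma$ be the first $k$ with $S_k<k^{1/4}-b$. Lemma \ref{A:walk} gives $\PP(\sigma>k)\le Cb/\sqrt k$, so $\E\sigma^{1/4}\le C\sqrt b$, with $C$ independent of $b$. For large $b$ and then large $T$, optional stopping gives
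\[
\E[S_T;\sigma>T]\ge b\,\PP(\sigma\le T)-\E\sigma^{1/4}\ge1 .
\]
Condition on all the values $\|e_k\|\wedge\gamma$, which determine the walk. The probability that some $\|e_k\|$ exceeds $b+k$ is then at most $\sum_k\PP(\|\nu\|>b+k)/\PP(\|\nu\|\ge\gamma)$, which is less than $1/2$ for large $b$. This proves \eqref{walk}.

On $G$, we have $w_k\ge cwe^{S_k}$. Therefore
\[
\|\Delta_k\|\le\frac Cw\sum_{i\ge k}(b+i)e^{-i^{1/4}}\le\frac{C_2}{w(1+k)^3}.
\]
Let $A=\{v\in\R^n:\ 1/2\le Rw\|v\|\le1\}$. Let $G'$ be the event that $\mathcal S$ occurs, $e\in G$, and $\err_T\in A$. Apply Lemma \ref{lem:smooth} with $a=C_2+e^{h_*}$, and change variables from $\err_0$ to $v=\err_0+\Delta_0$. Under the true law,
\[
\E[S_T;G']\ge cw^n\int_A\int_GS_T\prod_{k<T}\varphi\big(e_k+\phi_k(v-\Delta_k)\big)\,de\,dv .
\]
Since $T^2\le R$, we have $\sum_{k<T}(b+k)\|v-\Delta_k\|\le C$. The product is thus at least $c\prod_k\varphi(e_k)$, and \eqref{walk} gives
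\begin{equation}\label{ascent}
\E[S_T;G']\ge cR^{-n}.
\end{equation}

Let $j=2+T/L$ be the window index reached. On $G'$, we have $\|z_T\|\ge ce^{S_T}/R$ and $S_T\ge T^{1/4}-b$. For large $R_0$, it follows that $h_j\ge S_T/2\ge K_0$. By \eqref{acc}, $u_j\ge cRu_0$, so $u_j^{2d}\ge(cR_0)^{2d}t\ge2K_0t$. Since $S_T\le C\sqrt t$, \eqref{E5} shows that the next $2t$ indices are inactive with conditional probability at least $cS_T/\sqrt t$. By \eqref{ascent}, the event constructed has the required probability. Also $j<t/2$ when $t_0$ is large.

It remains to check the classes. An active index $i\in[2,j]$ satisfies
\[
u_i\ge cu_0\exp\big((i-2)^{1/4}-b\big).
\]
This is at least $2u_0$ for $i>C_1$, where $C_1$ is a large constant. If $0$ has positive class, such an index has smaller class. If $0$ has class $0$, then $R\le2R_0$, and enlarging $C_1$ ensures that $j\le C_1$. \done

\textbf{Proof of Theorem \ref{th:suff}.} Fix a window index $J$. For $t=2^m\ge t_0$, let $\mathcal I_m=\{j\ge0:\ t\le J-j<2t\}$. Define the following quantities:
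\begin{itemize}
\item $N_{m,l}$ is the expected number of active $j\in\mathcal I_m$ of class $l$ at scale $t$;
\item $\zeta_m$ is the probability that $\mathcal I_m$ contains an active index;
\item $\pi_m$ is the probability that the last active $j\le J$ exists and satisfies $t/2<J-j<2t$.
\end{itemize}
Note that $\sum_m\pi_m\le2$.

Apply Lemma \ref{lem:escape} at each index counted by $N_{m,l}$. At most $C_1+1$ of the resulting events can occur together, and each implies the event defining $\pi_m$. Hence
\begin{equation}\label{count}
N_{m,l}\le C\pi_m2^{m/2}2^{ln/d}.
\end{equation}

Let $\tau_j$ be the time from $j$ to the next active index. If $\mathcal I_m$ contains an active index, then the sum of $\tau_j\wedge t$ over active $j\in\mathcal I_m\cup\mathcal I_{m-1}$ is at least $t/2$. For active $j$, \eqref{E3} and \eqref{E4} give $\E_j(\tau_j\wedge t)\le C\sqrt t\,\kappa_j(t)$. For $m$ at least a constant $m_0$, \eqref{count} therefore gives
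\[
\zeta_m\le C(\pi_m+\pi_{m-1})\sum_{0\le l\le m/2}2^{-l(1-n/d)} .
\]
Set $a_m=1$ if $n<d$, and $a_m=1/m$ if $n=d$. Then, uniformly in $J$,
\begin{equation}\label{budget}
\sum_{m\ge m_0}a_m\zeta_m\le C .
\end{equation}

Let $b\ge m_0$ be a large integer and $\varepsilon=2^{-b}$. Call an active $j\le J-2^b$ {\it exceptional} if the event $\mathcal B(J-j,\varepsilon)$ occurs for the excursion starting at $j$. By Lemma \ref{lem:land} and \eqref{count}, the expected number of exceptional indices is at most
\[
C\omega(\varepsilon)\sum_m\pi_m\sum_l2^{ln/d-2l}\le C\omega(\varepsilon).
\]

Let $b\le m\le m_2$, where $m_2=\lfloor\log_2J\rfloor-b-1$. By \eqref{E3}, there is an active index in $[0,J/2]$ with probability $1-o(1)$ as $J\to\infty$. Suppose that this holds, that no index is exceptional, and that $\mathcal I_m,\dots,\mathcal I_{m+b-1}$ contain no active index. Let $j$ be the last active index with $s=J-j\ge2^{m+b}$. Then $\tau_j>s-2^m\ge(1-\varepsilon)s$. Since $j$ is not exceptional, $\tau_j>s$ and $u_J^{2d}>\varepsilon s\ge2^m$. Consequently,
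\[
\PP(J\text{ is active or }u_J^{2d}\le2^m)\le o(1)+C\omega(2^{-b})+\sum_{i=m}^{m+b-1}\zeta_i .
\]
For $b\le m_1\le m_2$, average this inequality over $m\in[m_1,m_2]$ with weights $a_m$. By \eqref{budget},
\begin{equation}\label{final}
\PP(J\text{ is active or }u_J^{2d}\le2^{m_1})\le o(1)+C\omega(2^{-b})+\frac{Cb}{\sum_{m=m_1}^{m_2}a_m}.
\end{equation}

If $n<d$, take $m_1=\lceil\log_2(\delta J)\rceil$. The denominator is then at least $\log_2(1/\delta)-b-2$. If $n=d$, take $m_1=\lceil\delta\log_2J\rceil$. The denominator then tends to $\log(1/\delta)$. In both cases, let $J\to\infty$, then $\delta\downarrow0$, and then $b\to\infty$. The assertions follow from \eqref{acc}. \done

\begin{theorem}\label{th:nec}
Let $f$ be a regular rule. Then the following statements hold.
\begin{enumerate}
\item[$i$)] If $f$ has local order $d<n$, then RDF is not consistent.
\item[$ii$)] If $f$ is balanced with order $d\ge n$, then, for every $a>1/(2d)$,
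\[
\lim_{K\to\infty}\frac1K\sum_{k=1}^K\PP(\|\err_k\|\le k^{-a})=0 .
\]
\end{enumerate}
\end{theorem}

Both statements rest on a contraction of the moments of $u_j$ of order less than $n$.

\begin{lemma}\label{lem:contract}
Let $f$ be regular with local order $d$, and let $0<q<n$. There are constants $T$ and $M$ such that, whenever $j$ is active and $u_j\ge M$, there is a stopping time $\sigma\in[j+1,j+T]$ with $\E_ju_\sigma^q\le u_j^q/8$.
\end{lemma}

\textbf{Proof.} Relabel $j$ as $0$, and consider the model in which the rule sees only the noise:
\[
\rho_k=\prod_{i<k}f(\|\nu_i\|),\qquad x_k=z_0+\sum_{i<k}\rho_{i+1}\phi_i\T\nu_i,
\]
\[
\bar z_k=x_k/\rho_k,\qquad U_k=(\rho_k+\|x_k\|)^{-1}.
\]
Let $w_0\to\infty$. For fixed $k$ and fixed noise values, $\err_k=O(1/w_0)$. Since $f$ is continuous almost everywhere, \eqref{wz} shows that $u_i/w_0-U_{iL}\to0$ almost surely. The convergence is uniform over $\|z_0\|\le e^{h_*}$ and over regressors satisfying \eqref{pe}. Both $u_i/w_0$ and $U_{iL}$ are bounded for fixed $i$, and $u_0\asymp w_0$.

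It therefore suffices, given $\varepsilon>0$, to find uniformly bounded stopping times $\varsigma$ of the noise, with values in $\{L,2L,\dots\}$, such that $\E U_\varsigma^q<\varepsilon$. The admissible pairs $(z_0,(\phi_k))$ form a compact set in the product topology. For a fixed bounded $\varsigma$, the expectation $\E U_\varsigma^q$ is continuous on this set. By taking a finite subcover, it suffices to treat one pair.

Let $K\ge2nL$ be a multiple of $L$. Almost surely, the gradient of $1/f(\|\cdot\|)$ at $\nu_i$ exists and equals $-a_i\nu_i$, where $a_i\ge0$ by regularity. Then
\[
\frac{\partial\bar z_K}{\partial\nu_i}=\frac{\rho_{i+1}}{\rho_K}\big(\phi_i\T-a_i\bar z_i\nu_i\T\big).
\]
Let $F_K$ be the event that the full Jacobian has rank less than $n$. On $F_K$, there is a unit vector $\xi$ such that
\begin{equation}\label{sing}
\phi_i\xi=a_i(\xi\T\bar z_i)\nu_i\qquad\text{for all }i<K .
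\end{equation}
If $\|\nu_i\|>\gamma$ throughout some window, then $a_i=0$ there and \eqref{sing} contradicts \eqref{pe}. Thus $\PP(F_K)\to0$.

By \eqref{sing}, every nonzero increment of $\xi\T x_i$ has the sign of $\xi\T x_i$, and its modulus is $\rho_{i+1}\|\phi_i\xi\|\|\nu_i\|$. No cancellation occurs, so on $F_K$,
\[
\|x_K\|\ge\sum_{i<K}\rho_{i+1}\|\phi_i\xi\|\|\nu_i\|\ge cY,\qquad
Y=\sum_{l<n}\min_{i\in W_l}\|\nu_i\| ,
\]
with $c$ independent of $K$. Since $\PP(Y\le y)\le Cy^n$, we have $\E Y^{-q}<\infty$. We can therefore fix $K$ with $\E[U_K^q;F_K]<\varepsilon/3$.

By Lemma \ref{A:coarea}, the measure $\PP(F_K^c,\ \bar z_K\in\cdot)$ has a density $g$. Let $G=F_K^c\cap\{g(\bar z_K)\le R\}$. Since $U_K$ is bounded, we can fix $R$ with $\E[U_K^q;F_K^c\setminus G]<\varepsilon/3$. For $k>K$, write
\[
x_k=\rho_K(\bar z_K+Z_k),\qquad Z_k=\sum_{K\le i<k}\frac{\rho_{i+1}}{\rho_K}\phi_i\T\nu_i .
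\]
The vector $Z_k$ is independent of $\nu_0,\dots,\nu_{K-1}$. On $G$, the sum $\bar z_K+Z_k$ thus has density at most $R$. Because $q<n$, the variables $U_k^q\mathbf 1_G$ are uniformly integrable.

The walk $\log\rho_{lL}$ is centered and nondegenerate, so $\rho_{lL}\ge\rho_K$ infinitely often. By \eqref{pe} and the conditional Borel--Cantelli lemma, infinitely many terms of the series defining $Z_k$ have norm at least $c$. Given the pairs $\{\nu_i,-\nu_i\}$, the terms have independent symmetric signs. Lemma \ref{A:lo}, applied to a suitable coordinate, gives $\|Z_k\|\to\infty$ in probability. Hence $\E[U_k^q;G]<\varepsilon/3$ for some multiple $k>K$ of $L$. Take $\varsigma=k$ on $G$ and $\varsigma=K$ otherwise. \done

\textbf{Proof of Theorem \ref{th:nec}.} For $i$), let $q=d$. For $ii$), choose $q<n$ with $aq>n/(2d)$. Take $T$ and $M\ge u_*$ from Lemma \ref{lem:contract}. Define stopping times by $j_0=0$ and the following rule. If $j_i$ is active and $u_{j_i}\ge M$, then $j_{i+1}$ is the time $\sigma$ of that lemma. Otherwise $j_{i+1}=j_i+1$. In a step of the first kind, starting at $j$,
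\begin{equation}\label{gain}
\E_j\Phi_{q,\sigma}\le\Phi_{q,j}-\tfrac34u_j^q .
\end{equation}
By \eqref{wz}, such a step also satisfies $u_l\le Cu_j$ for $j\le l\le j+T$, and $\E_jh_\sigma\le C$.

To prove $i$), let $\Psi_j=\Phi_{d,j}+\eta u_j^dh_j$, with $\eta>0$ small. By \eqref{gain}, steps of the first kind decrease $\Psi$ by at least $c$ in conditional mean. By \eqref{L1} and \eqref{L2}, so do steps from inactive indices with $u_j\ge M$. By \eqref{step}, steps with $u_j<M$ increase it by at most $C$ in conditional mean. Since $\Psi\ge0$ and $j_i\le Ti$,
\[
\sum_{j\le TI}\PP(u_j<M)\ge cI-C\qquad\text{for all }I\ge1 .
\]
However, $1/(u_j-1)\le1/w_{jL}+\|\err_{jL}\|$. By Lemma \ref{lem:basic}, consistency would force $u_j\to\infty$ in probability, which contradicts the last display.

To prove $ii$), let $A_J$ be the expected number of active indices in $[0,J]$. Summing \eqref{count} gives $A_J\le CJ^{1/2+n/(2d)}$. By \eqref{L1}, steps from inactive indices do not increase $\Phi_q$ in conditional mean. Steps from active indices with $u_j<M$ increase it by at most $C$. Summing these bounds and \eqref{gain} over $j_i\le J$, and including the indices skipped by steps of the first kind, gives
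\[
\E\sum_{j\le J,\ j\text{ active}}u_j^q\le C(1+A_J).
\]
Apply \eqref{E4} at $0$ and at each active index. This yields
\[
\sum_{j\le J}\E u_j^q\le C\sqrt J\,(1+A_J)\le CJ^{1+n/(2d)} .
\]

If $\|\err_{jL}\|\le(jL)^{-a}$, then \eqref{acc} shows that $j$ is active or $u_j\ge cj^a$. The probability of the first event tends to zero by \eqref{final}. For each $\delta>0$, Markov's inequality bounds the sum of the probabilities of the second event over $\delta J\le j\le J$ by $C(\delta J)^{-aq}J^{1+n/(2d)}=o(J)$. This proves $ii$) along the multiples of $L$. Shifting the windows treats the other residue classes. \done

\begin{corollary}\label{cor:mono}
Let $f$ be a nontrivial nondecreasing rule. Then RDF is consistent if and only if $\E\log f(\|\nu\|)=0$ and $n\le2$.
\end{corollary}

\textbf{Proof.} By Theorem \ref{th:conv}, the condition $\mu(0)=0$ is necessary. Assume it. By Theorems \ref{th:suff} and \ref{th:nec}, it suffices to show that $f$ is balanced with order $2$. We have
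\[
\mu(v)=\int_{(0,\gamma]}\big[\PP(\|\nu\|\le r)-\PP(\|\nu+v\|\le r)\big]\,d\log f(r),
\]
where the Stieltjes measure is positive and nonzero. By Lemma \ref{A:anderson}, the integrand is nondecreasing along rays. In an eigenbasis of $V$, its Hessian at $0$ is diagonal, with entries $V_{ii}^{-2}\E[V_{ii}-\nu_{(i)}^2;\|\nu\|\le r]$. These entries are positive, because, given the other coordinates, the ball restricts the coordinate $\nu_{(i)}$ to a bounded symmetric interval. Thus $\mu$ is bounded, nondecreasing along rays, and comparable to $\|v\|^2$ near $0$. \done

For scalar measurements, define $M_j=\E[\nu^{2j}\log f(|\nu|)]$. The {\it number of crossings} of $f$ is the least $r$ for which there are $t_1,\dots,t_r>0$ such that $\prod_{i\le r}(t^2-t_i^2)\log f(t)$ is almost everywhere nonnegative or almost everywhere nonpositive. It is infinite if there is no such $r$.

\begin{corollary}\label{cor:scalar}
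Let $p=1$. Then the following statements hold.
\begin{enumerate}
\item[$i$)] No nontrivial rule gives $\theta_k\to\theta$ almost surely.
\item[$ii$)] A nontrivial regular rule for which RDF is consistent has at least $\lceil n/2\rceil$ crossings.
\item[$iii$)] For each $r\ge1$, there are thresholds $0<t_1<\dots<t_r$, depending only on $r$ and $V$, such that, for every $b>1$, the rule
\begin{equation}\label{rule}
f(t)=b^{\,\operatorname{sign}\prod_{i=1}^r(t-t_i)}
\end{equation}
is balanced with order $2r$. Hence RDF with this rule is consistent if and only if $n\le2r$.
\item[$iv$)] Let $f$ be regular with $f(\gamma)\ne1$, and suppose that $\mu$ changes sign at each of its zeros other than $0$. Then RDF is consistent for every bounded persistent regressor if and only if $\mu(v)>0$ for all $v\ne0$ and $M_j=0$ for all integers $0\le j<n/2$.
\end{enumerate}
\end{corollary}

\textbf{Proof.} Expanding the shifted Gaussian density gives
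\begin{equation}\label{series}
\mu(v)=e^{-v^2/(2V)}\sum_{j\ge0}\frac{M_j}{(2j)!}\Big(\frac vV\Big)^{2j}.
\end{equation}
Convolution with a Gaussian density is injective on bounded functions. A nontrivial rule therefore has a first nonzero moment $M_s$. If $M_s<0$ or $s=0$, then RDF is not consistent by Theorem \ref{th:conv}. Otherwise $f$ has local order $2s$, and part $iii$) of that theorem applies. This proves $i$).

If $f$ has $r$ crossings, then $\E[\prod_i(\nu^2-t_i^2)\log f(|\nu|)]\ne0$, so $s\le r$. By Theorem \ref{th:nec}, consistency requires $n\le2s\le2r$. This proves $ii$).

By Lemma \ref{A:hr}, there is a function with values $\pm1$ and at most $r$ sign changes on $(0,\infty)$ that is orthogonal to $t^{2j}\varphi(t)$ for $0\le j<r$. By the preceding paragraph, it has exactly $r$ sign changes. Take these as the thresholds in \eqref{rule}, so that $M_0=\dots=M_{r-1}=0$.

Let $\Pi(y)=\prod_i(y-t_i^2)$. For $j\ge r$, divide $y^j$ by $\Pi(y)$. The remainder has degree less than $r$. The quotient $Q_j(y)$ is the sum of all monomials of degree $j-r$ in $y,t_1^2,\dots,t_r^2$, so it is positive for $y\ge0$. Therefore
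\[
M_j=(\log b)\,\E\big[|\Pi(\nu^2)|\,Q_j(\nu^2)\big]>0 .
\]
By \eqref{series}, $\mu$ is positive away from $0$ and vanishes to order $2r$ at $0$. It tends to $\log b$ at infinity. Thus $f$ is balanced with order $2r$, and $iii$) follows from Theorems \ref{th:suff} and \ref{th:nec}.

For $iv$), suppose first that $\mu(v)<0$ for some $v\ne0$. Let $\phi_k$ cycle through the rows of $I_n$. Part $ii$) of Theorem \ref{th:conv} then applies to a small ball about $(v,\dots,v)$. Otherwise, the hypotheses give $\mu>0$ away from $0$ and $f(\gamma)>1$. Then either $\mu(0)>0$, or $f$ is balanced with order $2s$. Theorems \ref{th:conv}--\ref{th:nec} complete the proof. \done

Thus $\lceil n/2\rceil$ thresholds are necessary and sufficient for a nontrivial piecewise-constant rule to identify $n$ parameters from scalar measurements. The threshold count in parts $ii$) and $iii$) needs no extra hypothesis on $\mu$. Part $iv$) leaves open the rules whose drift touches zero away from the origin or at infinity.

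\section{Example: Saturation and Threshold Rules}\label{sec:ex}

The first rule in \cite[Section 6]{bgb} is $f_0(t)=1+\eta\,(t\wedge\gamma)$, where $\eta,\gamma>0$. Its drift at $0$ is positive, so it is not consistent under Gaussian noise. The second rule there applies a dead zone to a moving root mean square of the residuals, with window parameter $\ell$. It is bounded and always at least $1$, and it is at least $1+\eta\,(1\wedge\gamma)$ when $\|e_k\|>\sqrt\ell$. By Theorem \ref{th:conv}, it is not consistent either.

Now rescale the first rule to $\lambda f_0$, where $\lambda>0$. By Corollary \ref{cor:mono}, if $n\le2$, exactly one scale gives consistency, namely
\[
\lambda=\exp\big(-\E\log f_0(\|\nu\|)\big).
\]
If $n\ge3$, no scale does.

Next, let $p=1$, $V=1$, and $b>1$. For $r=1$, the threshold in \eqref{rule} is the median of $|\nu|$, approximately $0.674$. This rule identifies one parameter at the rate $k^{-1/4}$. It also identifies two parameters, but not three.

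For $r=2$, the conditions $M_0=M_1=0$ reduce to
\[
\int_{t_1}^{t_2}\varphi(t)\,dt=\frac14,\qquad t_1\varphi(t_1)=t_2\varphi(t_2),
\]
so that $t_1\approx0.51$ and $t_2\approx1.59$. With the exact thresholds, the rule
\[
\beta_k=\begin{cases}1/b,&t_1<|e_k|<t_2,\\ b,&\text{otherwise},\end{cases}
\]
is consistent if and only if $n\le4$, and its rate is $k^{-1/8}$ for $n\le3$. It forgets after very small residuals as well as after large ones. By Corollary \ref{cor:mono}, some failure of monotonicity is unavoidable once $n\ge3$.

These rules require the exact noise variance, and they converge more slowly than RLS without forgetting. The results also assume deterministic regressors, so they do not cover regressors formed from past noisy outputs.

\appendix
\section{Lemmas}

The following known results are used without proof.

\begin{alemma}\label{A:clt}
{\rm \cite[Chapter 4]{hall}} For each $r$, let $(\xi_{r,i})_{i\le r}$ be martingale differences bounded by a common constant. Suppose that their conditional variances $v_{r,i}$ satisfy $\max_{i\le r}|v_{r,i}-\sigma^2|\to0$ in probability, where $\sigma>0$. Then $r^{-1/2}\sum_{i\le rt}\xi_{r,i}$, $t\in[0,1]$, converges weakly to Brownian motion with variance $\sigma^2$.
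\end{alemma}

\begin{alemma}\label{A:walk}
{\rm \cite[Section 5.1]{lawler}} Let $(S_k)$ be a real random walk from $0$ whose increments are independent, identically distributed, bounded, centered, and nondegenerate. Then $\PP(\min_{i\le k}S_i\ge-b)\le Cb/\sqrt k$ for all $b,k\ge1$. In particular, the walk is almost surely unbounded in both directions.
\end{alemma}

\begin{alemma}\label{A:coarea}
{\rm \cite[3.1.8 and 3.2.11]{federer}} Let $N>n$, and let $F\colon\R^N\to\R^n$ be differentiable with rank $n$ at each point of a measurable set $A$. Then the image under $F$ of Lebesgue measure on $A$ is absolutely continuous.
\end{alemma}

\begin{alemma}\label{A:lo}
{\rm \cite{erdos}} Let $a_1,\dots,a_N$ be real numbers of modulus at least $\delta>0$, and let $\epsilon_i$ be independent symmetric signs. Then $\sum_i\epsilon_ia_i$ lies in any given interval of length $\delta$ with probability at most $N^{-1/2}$.
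\end{alemma}

\begin{alemma}\label{A:anderson}
{\rm \cite{anderson}} Let $\nu$ be a centered Gaussian vector, and let $B$ be a convex set symmetric about $0$. For every $v$, the function $t\mapsto\PP(\nu+tv\in B)$ is nonincreasing on $[0,\infty)$.
\end{alemma}

\begin{alemma}\label{A:hr}
{\rm \cite{hobby}} Let $g_1,\dots,g_r$ be integrable real functions on an interval. There is a function $s$ with values $\pm1$ and at most $r$ sign changes such that $\int sg_i=0$ for $i=1,\dots,r$.
\end{alemma}

\end{document}
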